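# Lower Bounds on Exact Convex Hull Formulations for Stochastic Unit Commitment with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong formulations for unit commitment are built from convex hulls of small substructures. For one ramp-limited generator, the convex hull has a polynomial-size formulation in the deterministic setting, and also on scenario trees when the fuel cost is piecewise linear and the ramp rates are symmetric. In this paper, we prove two unconditional lower bounds for exact formulations when quadratic costs are combined with a scenario tree. Both hold on every tree with $n$ scenarios and at least two stages. First, we consider two identical generators with one cost variable per generator and node, whose common load finally drops at their joint ramp limit. Every semidefinite or hyperbolic formulation of their convex hull has size $n^{\Omega(\log n)}$, even if exponential and power cones are also allowed. Second, we consider one generator with fixed scenario probabilities, under mild conditions on its ramp limits. Every formulation by arbitrary convex constraints of bounded dimension, and hence every second-order cone formulation, has size $2^{\Omega(n)}$. Both bounds apply already to two periods, where the optimization problems are solvable in polynomial time.

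*Key words:* stochastic unit commitment; convex hull; extended formulations; semidefinite programming; hyperbolic programming

## 1 Introduction

Unit commitment (UC) selects the on/off status and the output of each generator so that the load is served at least cost. When the net load is uncertain and decisions can be revised over time, the problem is posed on a scenario tree, which gives the multi-stage stochastic unit commitment (MSUC) problem. Branch-and-cut algorithms for MSUC depend on tight relaxations. The usual way to obtain them is to describe the convex hull of a substructure.

This approach has been successful. Rajan and Takriti [24] described the minimum up/down time polytope. Jiang, Guan, and Watson [18] extended that description to all scenario trees, and derived strong valid inequalities for the ramping and dispatch polytopes. Further ramping inequalities are given in [8] and [23]. With convex fuel costs, the deterministic single-generator problem is solved by dynamic programming in [12]. Polynomial-size formulations for it are given in [15] and [2], and those in [2] are second-order cone programs when the cost is quadratic. On scenario trees, [15] gives a polynomial-size linear formulation for piecewise linear costs and equal ramp-up and ramp-down limits. These results suggest that tractable substructures of MSUC should also have compact conic formulations under the standard quadratic cost. A similar gap appears for quadratic optimization with indicators on trees, where a polynomial algorithm is known [3] but the formulation in [7] grows exponentially with the number of leaves.

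Lower bounds on the size of formulations originate in [32] and were put in conic form in [14]. Exponential bounds for linear programs are proved in [11] and [27], the latter for a polynomially solvable problem. Superpolynomial bounds for semidefinite programs are proved in [20] for polytopes of NP-hard problems, and exponential bounds for blocks of fixed order are proved in [10]. Other results show that certain sets have no semidefinite formulation at all [29], or none by small cones [1, 9, 28]. The latter results do not apply here, because our hulls have finite second-order cone formulations. Hyperbolic programming [16] contains semidefinite programming, and a recent preprint [22] reports that it is strictly more expressive. We know of no earlier superpolynomial size bound for unrestricted hyperbolic formulations of an explicit set that has such a formulation.

In this paper, we show that the combination of quadratic costs and branching rules out compact exact formulations for very small substructures of MSUC. Our contributions, for a tree with $n$ scenarios and at least two stages, are as follows:

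(i) We give two identical generators and a family of loads for which every hyperbolic formulation of the convex hull, with one cost variable per generator and node, has total degree at least $n^{(1/4-o(1))\log_2 n}$ (Theorem 1). The number of variables and the dimensions of the cones are unrestricted. The bound covers semidefinite programs, and it persists when exponential and power cones are added.

(ii) For one generator satisfying mild ramping conditions, and any fixed probabilities, we show that a formulation by arbitrary convex constraints of dimension at most $k$ needs $2^{\Omega(n/k)}/O(n)$ constraints (Theorem 2). This is superpolynomial whenever $k=o(n/\log n)$.

(iii) We observe that both problems are polynomially solvable for two periods (Proposition 1). The bounds therefore do not come from NP-hardness.

Several ingredients are borrowed. Hiding a small instance among many coordinates is the pattern-matrix idea used in [20], and examining a formulation near a generic point follows [29]. The submodularity of hyperbolic polynomials is known (see, e.g., [4]). Theorem 2 ends with Razborov's corruption lemma [25] in the form given in [5].

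The remainder of this paper is organized as follows. Section 2 defines the convex hulls and their formulations. Sections 3 and 4 treat two generators and one generator, respectively. Section 5 concludes, and the appendices contain the supporting proofs.

## 2 Notation and Formulation

We consider a scenario tree with node set $\mathcal V$ and $T\ge2$ stages. Its $n$ leaves, all at stage $T$, form the set $\mathcal L$. Node $m$ has stage $t(m)$, parent $m^-$, and probability $p_m>0$, and the probabilities at each stage sum to one. We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$.

We use the generator model of [18]. At node $m$, the binary variable $y_m$ is the status and $x_m$ is the output. The binary variable $u_m$ equals one exactly when $y_{m^-}=0$ and $y_m=1$. We let $X$ be the set of vectors $(y,u,x)$ that respect given minimum up/down times along each scenario and satisfy

$$
\begin{aligned}
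&\underline Q\,y_m\le x_m\le \bar Q\,y_m, &&\\
&-B\le x_m-x_{m^-}\le V &&\text{if } y_{m^-}=y_m=1,\\
&x_m\le \bar V &&\text{if } y_{m^-}=0,\ y_m=1,\\
&x_{m^-}\le \bar B &&\text{if } y_{m^-}=1,\ y_m=0.
\end{aligned}\tag{1}
$$

As in [18], no initial condition is imposed at the root. Our results hold for all minimum up/down times.

Linear cost terms do not affect convexification, so we take the fuel cost to be $x^2$. For one generator with given probabilities, we study

$$
H_1=\operatorname{conv}\Big\{(y,u,x,w):\ (y,u,x)\in X,\ \ w\ge\sum_{m\in\mathcal V}p_mx_m^2\Big\}.
$$

For two generators serving loads $D_m$ at one bus, we study

$$
H_2=\operatorname{conv}\Big\{(y^i,u^i,x^i,w^i)_{i=1,2}:\ (y^i,u^i,x^i)\in X,\ \ x^1_m+x^2_m=D_m,\ \ w^i_m\ge (x^i_m)^2\ \ \forall i,m\Big\}.
$$

The hull $H_2$ has one cost variable per generator and node, so it is exact for all probabilities and fuel prices at once.

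**Proposition 1** *For $T=2$ and rational data, linear functions can be minimized over $H_1$ and $H_2$ in polynomial time.*

*Proof:* See Appendix A.1. ■

A *formulation* of a convex set $H$ is a representation

$$
H=\pi(Z),\qquad Z=\{\zeta\in\mathcal A:\ M_j(\zeta)\in C_j,\ \forall j\in[r]\},\tag{2}
$$

where $\mathcal A$ is an affine space of any finite dimension, the maps $\pi$ and $M_j$ are affine with real coefficients, and each $C_j$ is closed and convex. We use three terms for constraint $j$.

- It has *width* $k$ if $C_j\subseteq\mathbb R^k$.
- It is *tame* if $C_j$ is definable in the real field with exponentiation. Semialgebraic sets, exponential cones, and power cones are tame.
- It is *hyperbolic of degree $s$* if $C_j$ is the hyperbolicity cone of a homogeneous polynomial $p$ of degree $s$. That is, for some $e$ with $p(e)>0$, the polynomial $t\mapsto p(te-a)$ has only real roots for every $a$, and $C_j$ consists of the points $a$ for which all roots are nonnegative.

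A linear inequality is hyperbolic of degree one, a second-order cone of any dimension has degree two, and a linear matrix inequality of order $s$ has degree $s$.

For $k\ge0$, a *$k$-formulation* consists of hyperbolic constraints and of tame constraints of width at most $k$. Its *size* is the total degree of the former plus the number of the latter. Thus a semidefinite formulation of order $s$ is a $0$-formulation of size $s$. Enumerating all commitments gives second-order cone formulations of $H_1$ and $H_2$ of size $2^{O(|\mathcal V|)}$ [6].

Linear equations do not count toward size, so a formulation restricts to any face obtained by successively making valid inequalities tight. Such a face is the convex hull of the mixed-integer points that it contains. We will use formulations in the following homogeneous form.

**Lemma 1** *Given a formulation (2) of a nonempty set, let $E$ be the linear span of $\{1\}\times Z$, and let $\mathcal K_0\subseteq E$ be the half-space where the first coordinate is nonnegative. There are closed convex cones $\mathcal K_1,\dots,\mathcal K_r\subseteq E$ with the following properties.*

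(i) *The cone $\mathcal K=\bigcap_{j=0}^r\mathcal K_j$ contains $\{1\}\times Z$ and has an interior point $e$. The slack of each valid linear inequality for $H$ extends to a linear function on $E$ that is nonnegative on $\mathcal K$.*

(ii) *For a hyperbolic constraint, $\mathcal K_j$ is a hyperbolicity cone of at most the same degree.*

(iii) *For a constraint of width at most $k$, $\mathcal K_j$ is contained in $\mathcal K_0$ and is the preimage of a convex cone under a linear map $E\to\mathbb R^{k+1}$.*

*A constraint of both kinds may be assigned to either one.*

*Proof:* See Appendix A.2. ■

We write $a\preceq a'$ if $a'-a\in\mathcal K$.

## 3 Bounding the Formulations for Two Generators

In this section, both generators have

$$
\underline Q=1,\qquad \bar Q=10,\qquad V=B=3,\qquad \bar V=\bar B=5.\tag{3}
$$

These ramp limits, 30% and 50% of capacity, are the ones used in the experiments of [18]. The loads are any numbers satisfying

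$$
\begin{aligned}
&D_m\in[12,13] &&\text{if } T-t(m)\text{ is odd},\\
&D_m\in[9,10] &&\text{if } T-t(m)\text{ is even and positive},\\
&D_m=D_{m^-}-6 &&\text{if } m\in\mathcal L.
\end{aligned}\tag{4}
$$

The final drop in load thus equals the joint ramp-down limit.

**Theorem 1** *Consider any scenario tree with $T\ge2$ stages and $n$ leaves, with data satisfying (3) and (4). Let $k\ge0$, and suppose that $h=\big\lfloor\frac12\log_2\frac{n}{2k+2}\big\rfloor\ge1$. Then every $k$-formulation of $H_2$ has size at least*

$$
\frac{2^{h^2}}{3h}-1 .
$$

*For fixed $k$, this bound is $n^{(1/4-o(1))\log_2n}$.*

We first isolate a face with one continuous parameter and derive valid inequalities for it. We then introduce a potential function, and use it to show that a small formulation cannot imply all these inequalities.

### 3.1 A Face with One Continuous Parameter

We fix $y^2_m=1$ at all nodes and $y^1_m=1$ at all non-leaf nodes. At each non-leaf node $m$ other than the root, we then make a ramping constraint of generator 1 tight: $x^1_m-x^1_{m^-}$ equals $3$ if $T-t(m)$ is odd, and $-3$ otherwise. We let $F$ be the resulting face of $H_2$.

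On $F$, the output of generator 1 at a non-leaf node is $\xi$ if $T-t(m)$ is odd and $\xi-3$ otherwise, for one scalar $\xi$. If generator 1 stays on at a leaf $\ell$, then both generators must ramp down fully. Hence every mixed-integer point of $F$ satisfies

$$
x^1_\ell=(\xi-3)\,y^1_\ell,\qquad\forall\ell\in\mathcal L.\tag{5}
$$

Conversely, each $\xi\in[4,5]$ and each $z\subseteq\mathcal L$ define a point $P(\xi,z)\in F$. At this point, generator 1 is on exactly at the leaves in $z$, generator 2 covers the remaining load, and all cost constraints are tight. To check feasibility, note that generator 1 may shut down because $\xi\le5$. Generator 2 has output in $[7,9]$ at every non-leaf node. At a leaf, its output falls by $3$ if generator 1 is on, and by $6-\xi\in[1,2]$ otherwise.

### 3.2 Nested Inequalities

We let $W$ be the set of words over $\{+,-\}$ of length at most $h-1$, including the empty word $\emptyset$. We set $d=k+1$ and $b=2^{h+1}d$. Since $b|W|\le2d\cdot4^h\le n$, we can fix distinct leaves $\ell(\alpha,i)$ for $\alpha\in W$ and $i\in[b]$.

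For $c\in(4,5)$ and $\varepsilon\in(0,1/4)$, we define

$$
\delta_\alpha=\varepsilon^{2h+|\alpha|},\qquad c_\emptyset=c,\qquad c_{\alpha\pm}=c_\alpha\pm\delta_\alpha,\qquad \psi_\alpha(\xi)=1-\frac{(\xi-c_\alpha)^2}{\delta_\alpha^2}.
$$

Thus $\psi_\alpha$ is a parabola of height one, and the two narrower parabolas $\psi_{\alpha\pm}$ are centered at its zeros.

**Lemma 2** *We have $\sum_{\alpha\in W}\psi_\alpha(\xi)^+\le1+6h\varepsilon$ for all $\xi\in\mathbb R$. Furthermore, $\psi_\alpha(c_{\alpha'})\ge-6\varepsilon$ whenever $\alpha$ is a proper prefix of $\alpha'$.*

*Proof:* If $\alpha'$ begins with $\alpha\pm$, then $|c_{\alpha'}-(c_\alpha\pm\delta_\alpha)|\le2\varepsilon\delta_\alpha$. Hence $\psi_\alpha(c_{\alpha'})\ge1-(1+2\varepsilon)^2\ge-6\varepsilon$.

Moreover, $\psi_{\alpha'}$ is positive only within distance $3\varepsilon\delta_\alpha<\delta_\alpha$ of $c_\alpha\pm\delta_\alpha$. So a word beginning with $\alpha+$ and a word beginning with $\alpha-$ never have positive parabolas at the same point. The words with $\psi_\alpha(\xi)>0$ therefore form a chain of prefixes. The longest contributes at most one, and each of the others contributes at most $1-(1-3\varepsilon)^2\le6\varepsilon$. ■

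A vector $\beta\in[b]^W$ selects one leaf $\ell_\alpha=\ell(\alpha,\beta_\alpha)$ for each word.

**Proposition 2** *For each $\beta\in[b]^W$, the inequality*

$$
\varphi_\beta:=1+6h\varepsilon+\sum_{\alpha\in W}\left(\frac{w^1_{\ell_\alpha}-2(c_\alpha-3)x^1_{\ell_\alpha}+(c_\alpha-3)^2y^1_{\ell_\alpha}}{\delta_\alpha^2}-y^1_{\ell_\alpha}\right)\ge0\tag{6}
$$

*is valid for $F$.*

*Proof:* By (5), at each mixed-integer point of $F$ the term for $\alpha$ is at least $-y^1_{\ell_\alpha}\psi_\alpha(\xi)$, with equality if the cost constraint is tight. The claim follows from Lemma 2. ■

For $\tau\in[b]^W$, we let $z(\tau)$ contain all leaves except $\ell(\alpha,\tau_\alpha)$, $\alpha\in W$. Then $\ell_\alpha\in z(\tau)$ exactly when $\tau_\alpha\ne\beta_\alpha$, and so

$$
\varphi_\beta\big(P(\xi,z(\tau))\big)=1+6h\varepsilon-\sum_{\alpha:\ \tau_\alpha\ne\beta_\alpha}\psi_\alpha(\xi).\tag{7}
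$$

### 3.3 A Potential Function

We fix a $k$-formulation of $F$ of size $s$, apply Lemma 1, and set $S=s+1$. The following function measures how far a point $a$ is from being dominated by a point $g$.

**Lemma 3** *There is a function $\Phi(a\mid g)\ge0$, defined for $a\in\mathcal K$ and $g\in\operatorname{int}\mathcal K$, with the following properties.*

(i) *It is nondecreasing in $a$ and nonincreasing in $g$ with respect to $\preceq$.*

(ii) *$\Phi(a+a'\mid g)\le\Phi(a\mid g)+\Phi(a'\mid g)$.*

(iii) *$a\preceq\exp(\Phi(a\mid g))\,g$. Conversely, $a\preceq\mu g$ with $\mu\ge0$ implies $\Phi(a\mid g)\le S\ln(1+\mu)$.*

(iv) *If $a_1,\dots,a_b\in\mathcal K$ have sum $A$, then*

$$
\frac1b\sum_{i=1}^b\Phi(a_i\mid g+A-a_i)\le\frac db\,\Phi(A\mid g)+S\ln2 .
$$

*Proof:* We sum one term per cone. A hyperbolic constraint with polynomial $p$ contributes $\ln p(g+a)-\ln p(g)$. The complete proof is given in Appendix B. ■

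### 3.4 Proof of Theorem 1

*Proof:* **(Smooth lifting)** We let $\gamma(\xi,\tau)=(1,\zeta)\in\mathcal K$, where $\zeta$ is the point of $Z$ of least norm that projects to $P(\xi,z(\tau))$. The real field with exponentiation is o-minimal [31], so each of these finitely many definable curves is $C^3$ outside a finite set [30]. We choose $c\in(4,5)$ such that all of them are $C^3$ near $c$.

From now on $\varepsilon\to0$. Constants in $O(\cdot)$ may depend on $n$ and on the formulation, but not on $\varepsilon$. We set $\eta=\varepsilon^{6h}$, so that $\delta_\alpha^3\le\eta$ for all $\alpha$.

For each $\tau$, the third difference of $\gamma=\gamma(\cdot,\tau)$ near $c$ satisfies

$$
\gamma(\xi+2\delta)-3\gamma(\xi+\delta)+3\gamma(\xi)-\gamma(\xi-\delta)=O(\delta^3).
$$

All values of $\gamma$ lie in $\mathcal K$, and $e$ is an interior point of $\mathcal K$. Therefore

$$
\gamma(c_\alpha,\tau)\preceq\gamma(c_{\alpha+},\tau)+\gamma(c_{\alpha-},\tau)+O(\eta)\,e.\tag{8}
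$$

**(Construction)** For $\beta\in[b]^W$ and $\alpha\in W$, we let $R_\alpha(\beta)$ be the set of all $\tau$ that agree with $\beta$ except possibly at the proper prefixes of $\alpha$. We write $\beta^{\alpha,i}$ for $\beta$ with its entry at $\alpha$ replaced by $i$, and define

$$
a_\alpha(\beta)=\sum_{\tau\in R_\alpha(\beta)}\gamma(c_\alpha,\tau),\qquad A_\alpha(\beta)=\sum_{i=1}^b a_\alpha(\beta^{\alpha,i}).
$$

Omitting the argument $\beta$, we further define

$$
g'_\alpha=\eta e+\sum_{\alpha'}(A_{\alpha'}-a_{\alpha'}),\qquad g_\alpha=g'_\alpha+A_\alpha-a_\alpha,
$$

where $\alpha'$ ranges over the words in $W$ having $\alpha$ as a proper prefix. Neither $A_\alpha$ nor $g'_\alpha$ depends on $\beta_\alpha$. Finally, for $\beta$ uniformly distributed on $[b]^W$, we set

$$
N_\alpha=\mathbb E\,\Phi(a_\alpha\mid g_\alpha).
$$

**Claim 1** *$N_\emptyset\ge\ln(1/\varepsilon)-O(1)$.*

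*Proof of claim:* Fix $\beta$, and regard $\varphi_\beta$ as a linear function that is nonnegative on $\mathcal K$. In each term $\gamma(c_\alpha,\tau)$ of $A_\alpha-a_\alpha$, the vector $\tau$ differs from $\beta$ at $\alpha$, and otherwise only at proper prefixes of $\alpha$. Since $\psi_\alpha(c_\alpha)=1$, equation (7) and Lemma 2 show that $\varphi_\beta$ is at most $12h\varepsilon$ on this term.

The coefficients of (6) are $O(\varepsilon^{2-6h})$, so $\varphi_\beta(\eta e)=O(\varepsilon^2)$. Hence $\varphi_\beta(g_\emptyset)=O(\varepsilon)$. On the other hand, $a_\emptyset=\gamma(c,\beta)$, so $\varphi_\beta(a_\emptyset)\ge1$ by (7). Lemma 3(iii) now gives $1\le\exp(\Phi(a_\emptyset\mid g_\emptyset))\cdot O(\varepsilon)$, which proves the claim.

**Claim 2** *$N_\emptyset\le3hS\,(2d/b)^h\ln(1/\varepsilon)+O(1)$.*

*Proof of claim:* We fix all entries of $\beta$ except $\beta_\alpha$ and apply Lemma 3(iv). Averaging over the remaining entries gives

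$$
N_\alpha\le\frac db\,\mathbb E\,\Phi(A_\alpha\mid g'_\alpha)+O(1).\tag{9}
$$

We distinguish two cases.

1. If $|\alpha|=h-1$, then $g'_\alpha=\eta e$ and $A_\alpha\preceq O(1)\,e$. By (9) and Lemma 3(iii),
$$N_\alpha\le\frac db\,6hS\ln(1/\varepsilon)+O(1).$$

2. If $|\alpha|<h-1$, then $A_\alpha$ is the sum of $\gamma(c_\alpha,\tau)$ over $\tau\in R_{\alpha+}(\beta)=R_{\alpha-}(\beta)$. By (8), we have $A_\alpha\preceq a_{\alpha+}+a_{\alpha-}+O(\eta)e$. Also, $g'_\alpha$ dominates each of $g_{\alpha+}$, $g_{\alpha-}$, and $\eta e$. By (9) and Lemma 3(i)–(iii),
$$N_\alpha\le\frac db\,(N_{\alpha+}+N_{\alpha-})+O(1).$$

Induction over the word length gives $N_\emptyset\le2^{h-1}(d/b)^h\,6hS\ln(1/\varepsilon)+O(1)$, which proves the claim.

We divide both claims by $\ln(1/\varepsilon)$ and let $\varepsilon\to0$. This yields $3hS\ge(b/2d)^h=2^{h^2}$, and the theorem follows. ■

## 4 Bounding the Formulations for One Generator

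In this section, we remove the second generator and the load balance, and keep only one cost variable. We assume

$$
\underline Q<\bar B,\qquad V,B>0,\qquad V+B<\bar Q-\underline Q.\tag{10}
$$

That is, the generator can shut down from above its minimum output, and its ramp window is narrower than its output range.

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. Consider any generator satisfying (10), any scenario tree with $T\ge2$ stages and $n$ leaves, and any positive probabilities. If $H_1$ has a formulation with $r$ closed convex constraints of width at most $k$, then*

$$
r\ge\frac{2^{c_1n/(k+2)}}{33(n+1)}.
$$

The constraints need not be tame. A second-order cone splits into linearly many constraints of width three, so second-order cone formulations have total dimension $2^{\Omega(n)}$. If every non-leaf node branches, then $|\mathcal V|<2n$. In that case, enumerating all commitments is optimal among these formulations up to the constant in the exponent.

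### 4.1 Multi-Scale Inequalities

We choose $o_{T-1}\in(\underline Q,\min\{\bar B,\bar Q-V\})$ and set $o_T=o_{T-1}+V$. For $t=T-1,\dots,2$, we set $o_{t-1}=o_t-V$ if $o_t>\underline Q+V$, and $o_{t-1}=o_t+B$ otherwise. By (10), all these levels lie in $(\underline Q,\bar Q)$.

We let $F$ now be the face of $H_1$ on which all non-leaf nodes are on, and $x_m-x_{m^-}=o_{t(m)}-o_{t(m)-1}\in\{V,-B\}$ at each non-leaf node other than the root. On $F$, we have $x_m=o_{t(m)}+\xi$ at all non-leaf nodes, for one scalar $\xi$.

We identify $\mathcal L$ with $[n]$, and set $\tilde x_i=x_i-o_Ty_i$ and $q_i=p_i/(T-1)$. At mixed-integer points, $\tilde x_i=0$ if $y_i=0$, and $\tilde x_i\le\xi$ if $y_i=1$. In both cases, $x_i^2=\tilde x_i^2+2o_T\tilde x_i+o_T^2y_i$. After subtracting affine terms and dividing by $T-1$, the cost constraint becomes

$$
\omega\ge\xi^2+\sum_{i=1}^nq_i\tilde x_i^2,
$$

where $\omega$ is an affine function of the variables.

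**Proposition 3** *Let $J\subseteq[n]$, and let $\sigma_1,\dots,\sigma_n>0$ satisfy $5\sigma_i\le\sigma_{i+1}$ for $i<n$. Then the inequality*

$$
\omega-\sum_{i\in J}\Big(\sigma_i\tilde x_i-\tfrac12\sigma_i^2y_i\Big)\ge0\tag{11}
$$

*is valid for $F$.*

*Proof:* At a mixed-integer point, term $i$ is at most $(\sigma_i\xi-\sigma_i^2/2)^+$, which vanishes unless $\sigma_i<2\xi$. Let $l$ be the largest index with $\sigma_l<2\xi$, if there is one. Term $l$ is at most $\xi^2/2$. The earlier terms sum to at most $\xi\sigma_l/4\le\xi^2/2$. Since $\omega\ge\xi^2$, the claim follows. ■

We fix a small $\delta>0$ and let $\Omega=(0,\delta]\times2^{[n]}$. Each $(\xi,z)\in\Omega$ defines a point of $F$ at which exactly the leaves in $z$ are on, $\tilde x_i=\xi$ for $i\in z$, and the cost constraint is tight. The slack of (11) at this point is

$$
\kappa(z)\,\xi^2-\sum_{i\in J\cap z}\Big(\sigma_i\xi-\tfrac12\sigma_i^2\Big),\qquad\text{where }\kappa(z)=1+\sum_{i\in z}q_i\in[1,2].\tag{12}
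$$

### 4.2 Separating the Scales

We set $d=k+1$. The next lemma shows that each constraint can respond to at most $d$ of the scales $\sigma_i$.

**Lemma 4** *Suppose that $F$ has a formulation with $r$ constraints of width at most $k$. Then, for each $j\in[r]$, there are a nonnegative matrix $\rho_j(J,z)$ of rank at most $d$, indexed by $J,z\subseteq[n]$, and sets $L_j(J)\subseteq J$ of size at most $d$, such that*

$$
\sum_{j=1}^r\rho_j(J,z)=\kappa(z)\quad\text{for all }J,z,\tag{13}
$$

$$
\sum_{j:\ i\notin L_j(J)}\rho_j(J,z)\le\kappa(z)-\tfrac12\quad\text{if }J\cap z=\{i\}.\tag{14}
$$

*Proof:* **(Factorization)** We apply Lemma 1 and choose any lift $\gamma(\xi,z)\in\{1\}\times Z$ of each point. The cones $\mathcal K_1,\dots,\mathcal K_r$ have intersection $\mathcal K$ and a common interior point. Hence their dual cones satisfy $\mathcal K^*=\sum_j\mathcal K_j^*$ [26, Corollary 16.4.2].

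By Lemma 1(iii), each $\mathcal K_j^*$ spans a space of dimension at most $d$. Composing with $\gamma$ gives a space $U_j$ of functions on $\Omega$ with $\dim U_j\le d$. Every slack function (12) is then a sum of nonnegative functions, one from each $U_j$.

**(Limits)** We fix a nonprincipal ultrafilter on the sequence $\delta,\delta/2,\delta/3,\dots$, and take all limits along it. Every bounded sequence then has a limit.

Fix $J$. For each admissible $\sigma\in(0,\delta]^n$, we choose a decomposition $\sum_j\theta_j^1$ of (12) as above. We define successively the pointwise limits

$$
\theta_j^{i+1}=\lim_{\sigma_i\to0}\theta_j^i,\qquad i=1,\dots,n.
$$

The function $\theta_j^i$ depends on $J$ and $\sigma_i,\dots,\sigma_n$. Since $U_j$ has finite dimension, $\theta_j^i$ is a nonnegative member of $U_j$, and the convergence holds in any norm on $U_j$. Also, $\sum_j\theta_j^i$ equals (12) with $J$ replaced by $J\cap\{i,\dots,n\}$.

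**(Definitions)** We let $\|\theta\|_z=\sup_\xi|\theta(\xi,z)|/\xi^2$. On the subspace of $U_j$ where this is finite, it is a continuous seminorm, and $\Lambda_z(\theta)=\lim_{\xi\to0}\theta(\xi,z)/\xi^2$ is linear. For $i\in[n+1]$, we define

$$
U_j^i=\big\{\theta\in U_j:\ \|\theta\|_z<\infty\text{ for all }z\text{ with }J\cap z\subseteq[i-1]\big\}.
$$

For the sets $z$ in this definition, we have $0\le\theta_j^i(\xi,z)\le\kappa(z)\xi^2$. Hence $\theta_j^i\in U_j^i$.

The subspaces $U_j^i$ decrease with $i$, and $U_j^{i+1}=U_j^i$ if $i\notin J$. So the set

$$
L_j(J)=\{i:\ U_j^{i+1}\ne U_j^i\}
$$

is contained in $J$ and has at most $d$ elements. We set $\rho_j(J,z)=\Lambda_z(\theta_j^{n+1})\ge0$. The space $U_j^{n+1}$ does not depend on $J$, so $\rho_j$ has rank at most $d$. Equation (13) follows from $\sum_j\theta_j^{n+1}=\kappa(z)\xi^2$.

**(Inequality)** Let $J\cap z=\{i\}$. Evaluating (12) at $\xi=\sigma_i$ gives

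$$
\sum_{j=1}^r\frac{\theta_j^i(\sigma_i,z)}{\sigma_i^2}=\kappa(z)-\frac12.\tag{15}
$$

If $i\notin L_j(J)$, then $\theta_j^i\in U_j^{i+1}$, on which $\|\cdot\|_z$ is finite. Hence $\|\theta_j^i-\theta_j^{i+1}\|_z\to0$ as $\sigma_i\to0$, and term $j$ of (15) tends to $\Lambda_z(\theta_j^{i+1})$. The remaining limits in $\sigma_{i+1},\dots,\sigma_n$ take place inside $U_j^{i+1}$, so they turn this value into $\rho_j(J,z)$. The other terms of (15) are nonnegative, and (14) follows. ■

### 4.3 Proof of Theorem 2

We use the following case of [5, Lemma 4].

**Lemma 5** *Let $n\equiv3\pmod4$. Let $\mathbb E_0$ and $\mathbb E_1$ denote averages over the pairs of $\frac{n+1}4$-element subsets of $[n]$ whose intersection has size zero and one, respectively. There is an absolute constant $c_0>0$ such that, for all sufficiently large $n$, every nonnegative rank-one matrix $R$ with entries at most one satisfies $\frac{14}{15}\mathbb E_0R-\mathbb E_1R\le2^{-c_0n}$.*

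*Proof of Theorem 2:* With the objects of Lemma 4, we define

$$
G(J,z)=\sum_{j=1}^r\frac{\rho_j(J,z)}{\kappa(z)}\,\mathbf 1\big[L_j(J)\cap z=\emptyset\big].
$$

By (13) and (14), we have $G=1$ if $J\cap z=\emptyset$, and $G\le3/4$ if $|J\cap z|=1$.

For each $j$, the rows $\rho_j(J,\cdot)/\kappa(\cdot)$ lie in the unit ball of a space of dimension at most $d$ under the maximum norm. By the usual volume bound, they contain a $\frac1{16r}$-net with at most $(33r)^d$ elements. Replacing each row by a nearest net element gives a matrix $G'$ with $|G'-G|\le1/16$ entrywise.

For each $j$, we group the sets $J$ by their net element and by $L_j(J)$, which takes at most $(n+1)^d$ values. This writes $G'$ as a sum of at most

$$
M=\big(33r(n+1)\big)^{d+1}
$$

nonnegative rank-one matrices with entries at most one.

Let $n'\in\{n-3,\dots,n\}$ satisfy $n'\equiv3\pmod4$, and restrict $G'$ to subsets of $[n']$. For large $n$, summing Lemma 5 over these matrices gives

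$$
M\,2^{-c_0n'}\ge\frac{14}{15}\cdot\frac{15}{16}-\frac{13}{16}=\frac1{16}.
$$

Since $M\ge2$ always holds, there is an absolute constant $c_1>0$ with $M\ge2^{c_1n}$ for all $n$. This is the claimed bound. ■

## 5 Conclusions

In this paper, we showed that the compact convex hull formulations known for deterministic UC do not extend to scenario trees under quadratic costs. For one generator satisfying (10), any formulation by convex constraints of bounded width is exponential in the number of scenarios. For two generators with data (3)–(4) and node-wise cost variables, semidefinite and hyperbolic constraints of any dimension still require superpolynomial size. The proof of the latter result uses only the points $P(\xi,z)$ and the inequalities (6), so it applies to any convex set that contains the same structure.

The results have three limits. First, they concern exact formulations, and they say nothing against approximate formulations or dynamically generated cutting planes. Second, Theorem 2 leaves open whether $H_1$ has a polynomial-size formulation with large semidefinite blocks. Third, the bound in Theorem 1 is quasi-polynomial, while the only upper bound that we know is exponential.

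## Appendix A Proofs for Section 2

### A.1 Proof of Proposition 1

*Proof:* If a cost variable has a negative objective coefficient, then the problem is unbounded whenever it is feasible. Otherwise, we minimize a separable convex quadratic function over the mixed-integer points.

We enumerate the at most four commitments at the root. For each of them, the root dispatch is described by one scalar $\xi$. Fix a leaf and one of its at most four commitments. Its optimal cost, given $\xi$, is the minimum of a convex quadratic in at most one variable under $O(1)$ linear constraints. This cost is finite on a closed interval, where it has $O(1)$ quadratic pieces with rational data. Hence a best commitment for the leaf can be chosen that changes at only $O(1)$ points, each a root of a rational polynomial of degree at most two.

We sort these $O(n)$ points over all leaves. Each point, and each open interval that they delimit, gives one candidate commitment for the tree, and one of the candidates is optimal. Each candidate is evaluated by solving a convex quadratic program, which takes polynomial time [19]. ■

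### A.2 Proof of Lemma 1

*Proof:* We extend $\pi$ and each $M_j$ linearly from $\{1\}\times Z$ to $E$, and let $\lambda$ denote the first coordinate. For a hyperbolic constraint, we set $\mathcal K_j=M_j^{-1}(C_j)$. For a constraint of width at most $k$, we let $\mathcal K_j$ be the preimage under $(\lambda,M_j)$ of the closed cone generated by $\{1\}\times C_j$. This gives (iii).

For (i), the points of $\mathcal K$ with $\lambda=1$ are exactly those of $\{1\}\times Z$. If $\zeta^\circ$ is in the relative interior of $Z$, then $e=(1,\zeta^\circ)$ is interior to $\mathcal K$. A valid inequality gives a linear function that is nonnegative on the points of $\mathcal K$ with $\lambda>0$. These points are dense in $\mathcal K$, so the function is nonnegative on $\mathcal K$.

For (ii), let $G$ be the face of $C_j$ that contains $M_j(e)$ in its relative interior. Since $e$ is interior to $\mathcal K_j$, we have $M_j(E)\subseteq\operatorname{span}G$ and $\mathcal K_j=M_j^{-1}(G)$. By [21], $G$ is a hyperbolicity cone in its span. Its polynomial $p'$ is the restriction of an iterated directional derivative of the original polynomial, so its degree is no larger. Then $p'\circ M_j$ is hyperbolic with respect to $e$, and its cone is $\mathcal K_j$. ■

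## Appendix B Proof of Lemma 3

*Proof:* We define $\Phi=\sum_{j=0}^r\Phi_j$, where $\mathcal K_0$ counts as hyperbolic of degree one. We write $\preceq_j$ for the order induced by $\mathcal K_j$. It suffices to prove (i)–(iv) for each $\Phi_j$ and $\preceq_j$, with $S$ replaced by the contribution of cone $j$ to $S$.

**(Hyperbolic constraints)** Let $\mathcal K_j$ have polynomial $p$. By Gårding's theory [13, 17], for $g\in\operatorname{int}\mathcal K_j$ and $a\in E$ we have

$$
p(g+ta)=p(g)\prod_l\big(1+t\lambda_l(a)\big),\qquad p(g)>0,
$$

with real ordered eigenvalues $\lambda_l(a)$, one for each degree of $p$. Each $\lambda_l$ is nondecreasing with respect to $\preceq_j$. Furthermore, $a\preceq_j\mu g$ exactly when all $\lambda_l(a)\le\mu$. We set

$$
\Phi_j(a\mid g)=\ln p(g+a)-\ln p(g)=\sum_l\ln\big(1+\lambda_l(a)\big).
$$

Nonnegativity, monotonicity in $a$, and (iii) follow directly.

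The Hessian of $\ln p$ satisfies $-\nabla^2\ln p(g)[a,a]=\sum_l\lambda_l(a)^2$. For $a,a'\in\mathcal K_j$, this quadratic form is nondecreasing along $a+ta'$ for $t\ge0$. Differentiating at $t=0$ gives $\nabla^2\ln p(g)[a,a']\le0$ at every interior point $g$. Integrating over the parallelogram spanned by $a$ and $a'$ at $g$ yields

$$
\Phi_j(a\mid g+a')\le\Phi_j(a\mid g),
$$

which completes (i). Property (ii) then follows from the identity $\Phi_j(a+a'\mid g)=\Phi_j(a\mid g)+\Phi_j(a'\mid g+a)$. For (iv), property (i) and telescoping give

$$
\sum_{i=1}^b\Phi_j(a_i\mid g+A-a_i)\le\sum_{i=1}^b\Phi_j\Big(a_i\ \Big|\ g+\sum_{l<i}a_l\Big)=\Phi_j(A\mid g).
$$

**(Constraints of width at most $k$)** We set $\Phi_j(a\mid g)=\ln(1+\mu)$, where $\mu$ is the least nonnegative number with $a\preceq_j\mu g$. Properties (i)–(iii) follow from this definition.

For (iv), consider the images of $a_1,\dots,a_b$ in $\mathbb R^d$ under the map of Lemma 1(iii). Among them, we choose a basis of their span of maximum volume. Its index set $I$ has at most $d$ elements. By Cramer's rule, every other image is a combination of this basis with coefficients in $[-1,1]$. For $i\notin I$, we therefore have

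$$
a_i\preceq_j\sum_{l\in I}a_l\preceq_j g+A-a_i,
$$

so term $i$ in (iv) is at most $\ln2$. Each of the at most $d$ remaining terms is at most $\Phi_j(A\mid g)$ by (i). This proves (iv). ■
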